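# Non-Oblivious Search beyond Submodularity: Maximum Spectral Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a matrix version of Maximum Coverage: select positive semidefinite matrices whose sum $X$ maximizes $\operatorname{tr}\varphi(X)$. The main case is the *effective dimension* $\operatorname{tr}X(I+X)^{-1}$, which is the variance reduction in Bayesian A-optimal design with an isotropic prior. This objective is not submodular, and neither the greedy algorithm nor oblivious single-exchange local search achieves any constant ratio.

We show that its approximation threshold under a cardinality constraint is exactly $1/2$. For every operator monotone $\varphi$, we give a randomized $(1/2-\epsilon)$-approximation algorithm, with no assumption on the norms or ranks of the matrices. It works over every matroid given by a rational representation. Conversely, for every bounded, continuous, nondecreasing $\varphi\not\equiv0$ with $\varphi(0)=0$, the ratio $1/2+\epsilon$ is NP-hard to achieve, even under a cardinality constraint.

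Over an arbitrary matroid we obtain the ratio $(1-1/e)/2-\epsilon$ for operator monotone $\varphi$. For the effective dimension of rank-one matrices, a deterministic non-oblivious local search achieves $1/2-\epsilon$ over every matroid.

**Keywords and phrases** approximation algorithms; maximum coverage; matroids; local search; experimental design

## 1 Introduction

In *maximum spectral coverage* we are given positive semidefinite $d\times d$ matrices $A_1,\dots,A_s$, a nondecreasing function $\varphi$ with $\varphi(0)=0$, and a number $n$. The task is to choose a set $S$ of $n$ indices maximizing
$$f(S)=\operatorname{tr}\varphi(X_S),\qquad X_S=\sum_{j\in S}A_j .$$
Thus $f(S)$ is the sum of $\varphi(\lambda)$ over the eigenvalues $\lambda$ of $X_S$. More generally, $S$ may be required to be independent in a matroid. If the $A_j$ are diagonal $0/1$ matrices and $\varphi(x)=\min(x,1)$, this is maximum coverage. There the best possible ratio is $1-1/e$ [13], and it is attained over every matroid, both by continuous methods [7] and by the non-oblivious local search of Filmus and Ward [14].

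The most familiar non-diagonal case comes from statistics. An unknown vector $\theta$ has a standard Gaussian prior, and experiment $j$ reveals $C_j\theta$ plus standard Gaussian noise. With $A_j=C_j^{\mathsf T}C_j$, the posterior covariance after the experiments in $S$ is $(I+X_S)^{-1}$. The total variance therefore drops by
$$d-\operatorname{tr}(I+X_S)^{-1}=\operatorname{tr}X_S(I+X_S)^{-1},$$
which corresponds to $\varphi(x)=x/(1+x)$. This quantity is called the *effective dimension*, and maximizing it is a form of Bayesian A-optimal design [4].

The effective dimension is a standard example of a useful objective that is not submodular. It has mostly been approached through weak submodularity, which gives ratios that tend to zero as the measurements become precise. The present paper shows that this loss is unnecessary, and determines the correct constant.

### 1.1 Our contribution

Our main result consists of two matching statements.

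- Let $\varphi$ be operator monotone, as $x/(1+x)$ is, and let the matroid be given by a rational matrix. Then there is a randomized polynomial-time $(1/2-\epsilon)$-approximation algorithm (Theorem 3). This covers uniform, partition and graphic matroids.
- Let $\varphi$ be bounded, continuous and not identically zero. Then it is NP-hard to achieve the ratio $1/2+\epsilon$, even over a uniform matroid (Theorem 7).

Unless $\mathsf{NP}=\mathsf{RP}$, the threshold for the effective dimension over these matroids is therefore $1/2$. The drop from $1-1/e$ needs both noncommuting matrices and continuity of $\varphi$ at zero. Indeed, the effective dimension of commuting matrices is submodular, and so is the exact rank of $X_S$.

Our algorithms are non-oblivious, in that they are not guided by the marginal values of $f$. We divide $f(S)$ among the members of $S$ according to their leverage scores. These *shares* decrease as $S$ grows, although marginal values do not.

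For the effective dimension of rank-one matrices, comparing shares amounts to comparing determinants. This gives a deterministic local search with ratio $1/2-\epsilon$ over every matroid (Theorem 2). For matrices of higher rank we repeatedly sample a base and reweight the elements by their shares. A variant achieves $(1-1/e)/2-\epsilon$ over every matroid, for operator monotone $\varphi$ (Theorem 4).

The hardness proof uses a new gadget. It consists of vectors with enormous components that cancel when the vectors are chosen consistently. Under an inconsistent choice, the large components of half the vectors make the other half numerically redundant.

### 1.2 Comparison with existing algorithms

Bian et al. [4], Chamon and Ribeiro [8] and Harshaw et al. [16] analyze greedy algorithms for Bayesian A-optimal design. Thiery and Ward [26] treat matroid constraints, using among other tools a local search descended from [14]. All these guarantees deteriorate as the norms $\|A_j\|$ grow. To our knowledge, no constant ratio was known for matrices of arbitrary rank, even under a cardinality constraint.

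Some of these works allow a general prior covariance $\Sigma$. The variance reduction is then $\operatorname{tr}\big(\Sigma\,\varphi(\Sigma^{1/2}X_S\Sigma^{1/2})\big)$ with $\varphi(x)=x/(1+x)$. Our ratios apply to it after division by the condition number of $\Sigma$, still with no dependence on the $A_j$.

### 1.3 Future work

We have not obtained the ratio $1/2$ for general matrices over *every* matroid. Our proof needs a negatively associated distribution on bases, which the representation supplies. Two further gaps remain. For $\varphi(x)=\min(x,1)$ over represented matroids, we only place the threshold between $1/3$ and $1/2$. For the effective dimension of rank-one matrices under a cardinality constraint, we achieve $3/4-\epsilon$ and prove no matching hardness.

### 1.4 Paper organization

Section 2 discusses related work. Section 3 shows how oblivious methods fail and presents our algorithms, which are analyzed in Section 4. Section 5 proves the hardness result. The appendix contains the ratios $1/3$ and $3/4$ mentioned above.

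## 2 Related work

Sagnol [25] studied spectral generalizations of maximum coverage. He showed that $f$ is submodular when $\varphi'$ is operator antitone, as for $\varphi(x)=x^p$ with $0<p\le1$. The effective dimension lies outside this class.

A separate line of work *minimizes* the remaining variance, for rank-one matrices. It includes proportional volume sampling [23], local search [21], and the regularized determinantal sampling of Dereziński, Liang and Mahoney [11], which we use in Section A.2. Local search on a determinant is the classical exchange method for D-optimal design (see [21]). We use it as a guide for a different objective.

Our shares are the ridge leverage scores of Alaoui and Mahoney [2]. Their monotonicity is well known in matrix sampling; see Cohen, Musco and Musco [10]. In the language of cost sharing they are cross-monotone [22], a property that Agrawal et al. [1] used to bound correlation gaps. The way they yield a factor of two follows Vetta's analysis of utility games [27] and its extension to no-regret play by Blum et al. [5]. Those arguments assume a submodular objective and independent players. The reweighting rule is the multiplicative weights method [15].

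The outer structure of our reduction is that of Feige [13], with our gadget in place of his partition systems.

## 3 Non-oblivious search for spectral coverage

The inputs are:

- Rational positive semidefinite $d\times d$ matrices $A_1,\dots,A_s$.
- A matroid $\mathfrak m$ of rank $n$ on $[s]$, without loops, given by an independence oracle or by a representing matrix.

The function $\varphi\colon[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, with $\varphi(0)=0$. Eigenvalues are monotone in the semidefinite order, so $f$ is monotone and some base $O$ is optimal. We assume $f(O)>0$. For the effective dimension, $f$ and the shares below are computed in rational arithmetic. For other $\varphi$, we count evaluating them as one step.

We begin with the failure of oblivious methods for the effective dimension. Take the uniform matroid of rank $n\ge2$, orthonormal vectors $e_0,\dots,e_n,e'_0,\dots,e'_{n-1}$, and the matrices
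$$G=2n\,(e_0e_0^{\mathsf T}+e'_0e_0'^{\mathsf T}),\qquad D_i=\frac{e'_ie_i'^{\mathsf T}}{n-1}\quad(1\le i<n),\qquad O_i=v_iv_i^{\mathsf T}\quad(1\le i\le n),$$
where $v_i=(2n+1)e_0+e_i$. The Gram matrix of the $v_i$ is at least $I$, so the $O_i$ together have value at least $n/2$.

Only $G$ has value above $1$, so the greedy algorithm takes it first. Adding $vv^{\mathsf T}$ to a matrix $X$ gains
$$\frac{v^{\mathsf T}(I+X)^{-2}v}{1+v^{\mathsf T}(I+X)^{-1}v}.$$
Hence each $O_i$ now gains $2/(2n+3)$, while each $D_i$ gains $1/n$. The greedy algorithm ends with $\{G,D_1,\dots,D_{n-1}\}$, of value less than $3$. No single exchange improves this base. Both methods thus have ratio below $6/n$.

In this example the first $O_i$ looks useless because it mostly takes over the direction $e_0$ from $G$. Yet this is what allows the later $O_i$ to contribute. We should therefore credit a matrix for the directions that it takes over, and not only for those that it adds.

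Define the *share* of $j$ with respect to $S$ as
$$\xi_j(S)=\operatorname{tr}\big(A_j\,\psi(X_{S+j})\big),\qquad \psi(x)=\varphi(x)/x,$$
where $S+j=S\cup\{j\}$. The value of $\psi(0)$ is immaterial, since $A_j$ vanishes on the kernel of $X_{S+j}$. For the effective dimension, $\xi_j(S)=\operatorname{tr}A_j(I+X_{S+j})^{-1}$.

The function $\varphi$ is *operator monotone* if $0\preceq X\preceq Y$ implies $\varphi(X)\preceq\varphi(Y)$ in every dimension. By Löwner's theorem [3, Chapter V], this holds exactly when
$$\varphi(x)=cx+\int_{(0,\infty)}\frac{x}{x+z}\,d\nu(z)\tag{1}$$
for some $c\ge0$ and some positive measure $\nu$.

▶ **Lemma 1.** *Let $\varphi$ be operator monotone. For all sets $S,S'\subseteq[s]$:*

*(a) The share $\xi_j(S)$ is nonnegative, depends only on $S-j$, and is nonincreasing in $S$.*

*(b) $\sum_{j\in S}\xi_j(S)=f(S)$.*

*(c) $f(S')\le f(S)+\sum_{j\in S'}\xi_j(S)$.*

**Proof.** By (1),
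$$\xi_j(S)=c\operatorname{tr}A_j+\int\operatorname{tr}A_j(zI+X_{S+j})^{-1}\,d\nu(z).$$
Inversion reverses the semidefinite order, which gives (a). The sum in (b) equals $\operatorname{tr}X_S\psi(X_S)=f(S)$. Finally,
$$f(S')\le f(S\cup S')=\sum_{j\in S\cup S'}\xi_j(S\cup S')\le\sum_{j\in S}\xi_j(S)+\sum_{j\in S'}\xi_j(S).\qquad◀$$

Put $F=\max_j\xi_j(\emptyset)$. For operator monotone $\varphi$, every share is at most $F$, and $F\le f(O)$.

By Lemma 1, a base $S$ is a $1/2$-approximation whenever its members have at least as much total share as those of $O$. For the effective dimension of matrices $A_j=v_jv_j^{\mathsf T}$, we can find such a base by local search with the auxiliary objective $\Phi(S)=\det(I+X_S)$.

> **Algorithm 1** LocalSearch($\delta$)
>
> 1. Let $S$ be an arbitrary base.
> 2. While some base $S-i+j$ satisfies $\Phi(S-i+j)>(1+\delta)\Phi(S)$, move to it.
> 3. Return $S$.

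For higher ranks, a larger determinant no longer means a larger share. We settle for a sequence of bases that has the desired property on average. Let $\mathfrak m$ be represented by an $n\times s$ rational matrix $B$, which we scale to be integral. Write $B_S$ for the submatrix with columns $S$.

> **Algorithm 2** Reweight($\epsilon$)
>
> 1. Set $\eta=\epsilon/(nF)$, $\;T=\lceil n(1+\ln\det BB^{\mathsf T})/\epsilon^2\rceil$, and $w_j=1$ for all $j$.
> 2. For $t=1,\dots,T$:
>    - Sample a base $S_t$, choosing $S$ with probability proportional to $\det(B_S)^2\prod_{j\in S}w_j$.
>    - For every $j\in[s]$, set $w_j\leftarrow w_j\,(1+\eta\,\xi_j(S_t))$.
> 3. Return the best of $S_1,\dots,S_T$.

The distribution in step 2 is determinantal, and can be sampled in polynomial time [18]. The number $T$ is polynomial in $1/\epsilon$ and the bit length of $B$.

## 4 Analysis of the algorithms

Throughout this section $0<\epsilon<1/2$.

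▶ **Theorem 2.** *Let $\varphi(x)=x/(1+x)$ and $A_j=v_jv_j^{\mathsf T}$, and let $\rho=\max_j\|v_j\|^2$. Over every matroid,* LocalSearch$(2\epsilon F/n)$ *is a $(1/2-\epsilon)$-approximation algorithm. It makes $O\big(n^2\epsilon^{-1}(1+\ln(1+\rho))\big)$ exchanges.*

**Proof.** For $j\notin R$, the matrix determinant lemma gives
$$\frac{\Phi(R)}{\Phi(R+j)}=1-v_j^{\mathsf T}(I+X_{R+j})^{-1}v_j=1-\xi_j(R).$$
Let $S$ be the output. By Brualdi's exchange theorem [6], we can match $S\setminus O$ with $O\setminus S$ so that $S-i+j$ is a base for each matched pair $(i,j)$. For such a pair,
$$\xi_j(S)\le\xi_j(S-i)=1-\frac{\Phi(S-i)}{\Phi(S-i+j)}\le1-\frac{1-\xi_i(S)}{1+\delta}\le\xi_i(S)+\delta .$$
Summing, and adding the shares of $S\cap O$ to both sides, we get $\sum_{j\in O}\xi_j(S)\le f(S)+n\delta$. Lemma 1(c) then gives $f(O)\le2f(S)+2\epsilon f(O)$.

Every base satisfies $0\le\ln\Phi\le n\ln(1+\rho)$, and each exchange increases $\ln\Phi$ by $\Omega(\delta)$. Since $F=\rho/(1+\rho)$, we have $\ln(1+\rho)/F\le1+\ln(1+\rho)$. The bound on the number of exchanges follows. ◀

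For Algorithm 2 we need the fact that determinantal measures are *negatively associated*. That is, if $g$ and $g'$ are nondecreasing functions of $S$ that depend on disjoint sets of elements, then $\mathbb E[gg']\le\mathbb E[g]\,\mathbb E[g']$. This was proved by Lyons [20], following Feder and Mihail [12].

▶ **Theorem 3.** *Let $\varphi$ be operator monotone, and let $\mathfrak m$ be given by a rational representation. Then* Reweight$(\epsilon)$ *returns a base of expected value at least $(1/2-\epsilon)f(O)$.*

**Proof.** Let $\mu_t$ be the distribution used in round $t$, let $x_t$ be its vector of inclusion probabilities, and let $W_t$ be its normalizing constant. Write $g_t=(\xi_j(S_t))_{j\in[s]}$ and $g_t(S)=\sum_{j\in S}g_{t,j}$. Every base $S$ satisfies $\eta g_t(S)\le\epsilon$.

For $0\le y\le\epsilon$ we have $e^y\le1+(1+\epsilon)y$. Therefore
$$\frac{W_{t+1}}{W_t}=\mathbb E_{S\sim\mu_t}\prod_{j\in S}(1+\eta g_{t,j})\le\mathbb E_{S\sim\mu_t}e^{\eta g_t(S)}\le e^{(1+\epsilon)\eta\langle x_t,g_t\rangle}.$$
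In the same range $1+y\ge e^{(1-\epsilon)y}$. As $\det(B_O)^2\ge1$, the term of $O$ alone gives
$$W_{T+1}\ge\exp\Big((1-\epsilon)\eta\sum_tg_t(O)\Big).$$
By the Cauchy–Binet formula, $W_1=\det BB^{\mathsf T}$. Our choice of $T$ now implies that, on every run,
$$\frac{1+\epsilon}T\sum_t\langle x_t,g_t\rangle\ \ge\ \frac{1-\epsilon}T\sum_tg_t(O)-\epsilon F.\tag{2}$$

Condition on the rounds before $t$. By Lemma 1(a), the function $-\xi_j(S)$ is nondecreasing and does not depend on whether $j\in S$. Negative association gives
$$\mathbb E\big[\mathbf 1_{j\in S_t}\,\xi_j(S_t)\big]\ge x_{t,j}\,\mathbb E\,\xi_j(S_t).$$
Summing over $j$, using Lemma 1(b) and removing the conditioning, we obtain
$$\mathbb E\langle x_t,g_t\rangle\le\mathbb E\,g_t(S_t)=\mathbb E f(S_t).\tag{3}$$

Let $\bar f$ be the average of $\mathbb Ef(S_t)$ over $t$. By Lemma 1(c), $g_t(O)\ge f(O)-f(S_t)$. Taking expectations in (2) yields
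$$(1+\epsilon)\bar f\ge(1-\epsilon)\big(f(O)-\bar f\big)-\epsilon f(O),$$
that is, $\bar f\ge(1/2-\epsilon)f(O)$. ◀

For a general matroid we sample elements independently and then discard some of them. Let $P$ be the independent set polytope. For $x\in P$, let $R(x)$ contain each $j$ independently with probability $x_j$.

Chekuri, Vondrák and Zenklusen [9] give a *monotone contention resolution scheme*, which can be implemented in randomized polynomial time. It maps $R$ to a random independent subset, and has two properties. The probability $c_j(R)$ that $j\in R$ is kept is nonincreasing in $R$. Moreover, $\mathbb E[c_j(R(x))\mid j\in R(x)]\ge1-1/e-\epsilon$.

▶ **Theorem 4.** *Let $\varphi$ be operator monotone. There is a randomized polynomial-time algorithm with expected ratio $(1-1/e)/2-\epsilon$ over every matroid given by an independence oracle.*

**Proof.** Let $T=\lceil s^2/\epsilon^2\rceil$ and $x_1=0$. In round $t$, sample $R_t=R(x_t)$, and apply the scheme to get $S_t\subseteq R_t$. Put $g_t=(\xi_j(R_t))_j$, and let $x_{t+1}$ be the Euclidean projection of $x_t+g_t/(F\sqrt T)$ onto $P$. Return the best $S_t$.

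This is online gradient ascent [28], on a body of diameter at most $\sqrt s$ with gradients of norm at most $\sqrt sF$. Hence
$$\sum_t\langle x_t,g_t\rangle\ge\sum_tg_t(O)-sF\sqrt T.$$
By independence, $\mathbb E\langle x_t,g_t\rangle=\mathbb Ef(R_t)$. As before, Lemma 1(c) shows that the average of $\mathbb Ef(R_t)$ is at least $(1-\epsilon)f(O)/2$.

Given $x_t$ and $j\in R_t$, both $c_j$ and $\xi_j$ are nonincreasing functions of the other, independent, coordinates. By Harris's inequality [17] they are nonnegatively correlated. Thus
$$\mathbb Ef(S_t)\ge\mathbb E\sum_{j\in S_t}\xi_j(R_t)=\mathbb E\sum_{j\in R_t}c_j(R_t)\,\xi_j(R_t)\ge(1-1/e-\epsilon)\,\mathbb Ef(R_t).\qquad◀$$

## 5 Optimality of the ratio 1/2

In this section $\varphi$ is bounded and not identically zero. We scale it so that $\sup\varphi=1$.

Fix integers $b\ge3$ and $L\ge1$, and put $k=b^2$. Choose an integer $Q\ge2k$ so large that
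$$\varphi(Q^2)\ge1-1/b,\qquad k\,\varphi(4b^3k^4/Q^2)\le1.\tag{4}$$
The gadget has one vector in $\mathbb R^k$ for each *position* $i\in[k]$ and *label* $\ell\in[L]$. Split $[k]$ into $b$ consecutive groups of size $b$. Let $\lambda(i)=b\lfloor(i-1)/b\rfloor$ be the number of positions in groups before that of $i$. Define
$$\pi(i,\ell)=L\lambda(i)+\ell,\qquad E_c=(kL+1)^{k-c},\qquad y_{i,\ell}=Qe_i+\sum_{c=1}^{\lambda(i)}Q^{\pi(i,\ell)E_c}e_c .$$

We call $\pi(i,\ell)$ the *priority* of the vector. Priorities lie in $[kL]$, increase with $\lambda(i)$, and differ for different labels. Every coordinate satisfies
$$0\le y_{i,\ell}(c)\le Q^{\pi(i,\ell)E_c},\quad\text{with equality on the right if }c\le\lambda(i).\tag{5}$$

Vectors with a common label cover almost all of $\mathbb R^k$.

▶ **Lemma 5.** *For each $\ell$, the matrix $X=\sum_{i=1}^ky_{i,\ell}y_{i,\ell}^{\mathsf T}$ satisfies $\operatorname{tr}\varphi(X)\ge k-2b$.*

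**Proof.** The vector $y_{i,\ell}-Qe_i$ is the same for all $i$ in a group. So if $a\in\mathbb R^k$ sums to zero on each group, then $\sum_ia_iy_{i,\ell}=Qa$. These $a$ form a subspace of dimension $k-b$. Hence $X$ has at least $k-b$ eigenvalues that are at least $Q^2$, and (4) gives $\operatorname{tr}\varphi(X)\ge(k-b)(1-1/b)\ge k-2b$. ◀

In contrast, $k$ vectors with distinct labels and random positions cover at most about half of it.

▶ **Lemma 6.** *Fix $N$ distinct labels, and give each an independent, uniformly random position. Let $X$ be a sum of at most $b^3$ terms $yy^{\mathsf T}$, where each $y$ is one of the resulting $N$ vectors. Then*
$$\mathbb E\operatorname{tr}\varphi(X)\le\frac{kN}{k+N}+2b+1 .$$

**Proof.** List the vectors as $y_1,\dots,y_N$, with priorities $\pi_1>\dots>\pi_N$. Their values of $\lambda$ satisfy $\lambda_1\ge\dots\ge\lambda_N$. Let $h$ be the largest index with $\lambda_h\ge h$, or $0$ if there is none, and note that $h<k$. Define
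$$W=\operatorname{span}\big(\{y_1,\dots,y_h\}\cup\{e_c:h<c\le\min(h+b,k)\}\big).$$
We first show that every $y_j$ is within distance $2k^2/Q$ of $W$.

Let $d_c\le1$ be the distance from $e_c$ to $W$, and put
$$D=\max_{c\le h}\ y_c(c)\,d_c\,Q^{1-E_c},$$
with $D=0$ if $h=0$. For $c\le h$ we have $\lambda_c\ge c$, so $y_c(c)=Q^{\pi_cE_c}$. If $j>c$ then $\pi_j\le\pi_c-1$, and (5) gives
$$y_j(c)\,d_c\le Q^{-E_c}y_c(c)\,d_c\le D/Q\qquad(c\le h,\ j>c).\tag{6}$$
For $c\le h$ and $c'>c$, (5) also gives $y_c(c')\le Q^{kLE_{c+1}}\le Q^{E_c-1}$. Since $y_c\in W$, the triangle inequality and (6) yield
$$y_c(c)\,d_c\le\sum_{c'<c}y_c(c')\,d_{c'}+\sum_{c'>c}y_c(c')\le kD/Q+kQ^{E_c-1}.$$
Dividing by $Q^{E_c-1}\ge1$ and maximizing over $c$, we get $D\le kD/Q+k$. As $Q\ge2k$, it follows that $D\le2k$.

Now let $j>h$. Then $\lambda_j\le\lambda_{h+1}\le h$, so $y_j$ is supported on the first $h+b$ coordinates. Those beyond $h$ have $d_c=0$. By (6), the distance from $y_j$ to $W$ is at most $kD/Q\le2k^2/Q$, as claimed.

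Every unit vector $w$ orthogonal to $W$ therefore satisfies $w^{\mathsf T}Xw\le4b^3k^4/Q^2$. By the Courant–Fischer theorem, at most $h+b$ eigenvalues of $X$ exceed this number. Using (4),
$$\operatorname{tr}\varphi(X)\le h+b+1.$$

It remains to estimate $h$. Let $\theta=kN/(k+N)$, and let $Z$ count the vectors with $\lambda_j>\theta$. If $h>\theta$, then the first $h$ vectors are all counted. Hence $h\le\max(\theta,Z)$.

Since $\lambda(i)\le i-1$, each label is counted independently with probability at most $1-\theta/k$. So
$$\operatorname{Var}Z\le\mathbb EZ\le N(1-\theta/k)=\theta\le k.$$
We conclude that $\mathbb Eh\le\theta+\mathbb E|Z-\mathbb EZ|\le\theta+b$. ◀

We reduce from Label Cover. An instance is a biregular bipartite graph on $U\cup V$, with a map $p_{uv}\colon[L']\to[L]$ for each edge $uv$. A labeling satisfies $uv$ if $p_{uv}$ sends the label of $u$ to the label of $v$. For every $\gamma>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can. Here $L$, $L'$ and the degrees are constants depending on $\gamma$. This follows from the PCP theorem [19] and parallel repetition [24]; see [13].

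▶ **Theorem 7.** *Let $\varphi\not\equiv0$ be bounded, continuous and nondecreasing, with $\varphi(0)=0$. For every $\epsilon>0$, it is NP-hard to approximate maximum spectral coverage within $1/2+\epsilon$ under a cardinality constraint. This holds for integer matrices whose entries are bounded in terms of $\epsilon$ and $\varphi$.*

**Proof.** Choose $b$ large, take a Label Cover instance with $\gamma=b^{-11}$, and use the gadget with parameters $b$ and $L$.

A *test* consists of a vertex $v\in V$, a sequence $u_1,\dots,u_k$ of its neighbors (with repetition allowed), and shifts $\sigma_1,\dots,\sigma_L\in\mathbb Z_k$. The number of tests is $O(|V|)$. Our matrices are block diagonal, with one $k\times k$ block for each test.

There is a matrix $A_{u,a}$ for each $u\in U$ and $a\in[L']$. Its block at a given test is
$$\sum_{t\,:\,u_t=u}y_{t+\sigma_\ell,\,\ell}\;y_{t+\sigma_\ell,\,\ell}^{\mathsf T},\qquad\text{where }\ell=p_{uv}(a),$$
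and positions are taken modulo $k$. The budget is $n=|U|$. We measure $f$ by its average over the tests.

Suppose that some labeling satisfies all edges, and select $A_{u,a}$ whenever $u$ has label $a$. Each block then contains all $k$ vectors carrying the label of $v$. By Lemma 5, the value is at least $k-2b$.

Suppose now that no labeling satisfies more than a fraction $\gamma$ of the edges. Consider any selection of at most $n$ matrices, and let $S_u$ be the set of labels selected at $u$. For a random test, put $M=\sum_t|S_{u_t}|$. Each $u_t$ is uniform in $U$, so $\mathbb EM\le k$.

Call the test *bad* if $M>b^3$, or if $p_{u_tv}(S_{u_t})$ meets $p_{u_{t'}v}(S_{u_{t'}})$ for some $t\ne t'$. This does not depend on the shifts. By Markov's inequality, $\Pr[M>b^3]\le1/b$.

For a fixed pair $t\ne t'$, let $q$ be the probability that $|S_{u_t}|,|S_{u_{t'}}|\le b^3$ and the two projections meet. Consider the following random labeling, in which empty sets give arbitrary labels. Each $u$ takes a random member of $S_u$. Each $v$ picks a random neighbor $u'$, and takes the projection of a fresh random member of $S_{u'}$. In expectation this satisfies a fraction at least $q/b^6$ of the edges, so $q\le b^6\gamma$. There are fewer than $b^4$ pairs. A test is therefore bad with probability at most $1/b+b^{10}\gamma=2/b$.

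In a test that is not bad, each projected label $\ell$ arises from exactly one index $t$. It contributes only copies of the vector $y_{t+\sigma_\ell,\ell}$. Over the choice of the shifts, these positions are independent and uniform, so Lemma 6 applies with $N\le M$. A bad test has value at most $k$. Since $M\mapsto kM/(k+M)$ is increasing and concave, the value of the selection is at most
$$\mathbb E\frac{kM}{k+M}+2b+1+\frac{2k}b\ \le\ \frac k2+5b .$$

The ratio between the two cases is at most $(b+10)/(2b-4)$, which is less than $1/2+\epsilon$ for large $b$. ◀

## References

1. S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Oper. Res.*, 60, 2012.
2. A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *NIPS*, 2015.
3. R. Bhatia. *Matrix Analysis*. Springer, 1997.
4. A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. In *ICML*, 2017.
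5. A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth. Regret minimization and the price of total anarchy. In *STOC*, 2008.
6. R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1, 1969.
7. G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40, 2011.
8. L. F. O. Chamon and A. Ribeiro. Approximate supermodularity bounds for experimental design. In *NIPS*, 2017.
9. C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 43, 2014.
10. M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.
11. M. Dereziński, F. Liang, and M. W. Mahoney. Bayesian experimental design using regularized determinantal point processes. In *AISTATS*, 2020.
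12. T. Feder and M. Mihail. Balanced matroids. In *STOC*, 1992.
13. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45, 1998.
14. Y. Filmus and J. Ward. The power of local search: maximum coverage over a matroid. In *STACS*, 2012.
15. Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55, 1997.
16. C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. In *ICML*, 2019.
17. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.
18. J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probab. Surveys*, 3, 2006.
19. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.
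20. R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 98, 2003.
21. V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. In *COLT*, 2019.
22. H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. *Econ. Theory*, 18, 2001.
23. A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. In *SODA*, 2019.
24. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.
25. G. Sagnol. Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental designs. *Discrete Appl. Math.*, 161, 2013.
26. T. Thiery and J. Ward. Two-sided weak submodularity for matroid constrained optimization and regression. In *COLT*, 2022.
27. A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *FOCS*, 2002.
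28. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Appendix

### A.1 The truncated trace

The function $\min(x,1)$ is not operator monotone, but the shares of the effective dimension can still guide the search.

▶ **Theorem 8.** *Let $\varphi(x)=\sum_ic_i\min(x,z_i)$ be given explicitly, with $c_i,z_i>0$. There is a randomized polynomial-time algorithm with expected ratio $1/3-\epsilon$ over every matroid given by a rational representation.*

**Proof.** Run Algorithm 2 with the shares
$$\xi_j(S)=2\sum_ic_iz_i\operatorname{tr}A_j(z_iI+X_{S+j})^{-1}.$$
They satisfy Lemma 1(a). In place of (b) we have $\sum_{j\in S}\xi_j(S)\le2f(S)$, and so $F\le2f(O)$.

We claim that (c) still holds. By linearity and scaling, it is enough to treat $\varphi(x)=\min(x,1)$. Let $X=X_S$, $Y=X_{S'}$ and $Y'=\varphi(Y)$, so that $Y'\preceq Y$ and $Y'\preceq I$. The quantity
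$$\operatorname{tr}Y(I+X+Y)^{-1}=d-\operatorname{tr}(I+X)(I+X+Y)^{-1}$$
is nondecreasing in $Y$. Hence
$$\sum_{j\in S'}\xi_j(S)\ge2\operatorname{tr}Y(I+X+Y)^{-1}\ge2\operatorname{tr}Y'(I+X+Y')^{-1}\ge2\operatorname{tr}Y'(2I+X)^{-1}.$$
The last expression equals $\operatorname{tr}Y'-\operatorname{tr}Y'X(2I+X)^{-1}$. Since $Y'\preceq I$ and $x/(2+x)\le\varphi(x)$, it is at least $f(S')-f(S)$.

Inequality (2) is unchanged, and (3) becomes $\mathbb E\langle x_t,g_t\rangle\le2\,\mathbb Ef(S_t)$. Together they give $(3+\epsilon)\bar f\ge(1-3\epsilon)f(O)$. Rescaling $\epsilon$ finishes the proof. ◀

### A.2 Rank-one matrices under a cardinality constraint

The matrices in Theorem 7 have rank larger than one, and the next result shows that this is necessary unless $\mathsf{NP}=\mathsf{RP}$. The rounding distribution is that of [11].

▶ **Theorem 9.** *For the effective dimension of rank-one matrices under a cardinality constraint, and every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm with expected ratio $3/4-\epsilon$.*

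**Proof.** For $p\in[0,1]^s$ write $X_p=\sum_jp_jA_j$. Let $H(m)$ be the maximum of the concave function $\operatorname{tr}\varphi(X_p)$ subject to $\sum_jp_j\le m$. The function $H$ is continuous and nondecreasing, so some $m\in[0,n]$ satisfies $m+H(m)=n$. Convex optimization and bisection find $m$ and a maximizer $p$ up to exponentially small error, which we ignore.

Put $u=H(m)/n$ and $o=f(O)/n$. The point $(1-u)\mathbf 1_O$ is feasible for $H(m)$, and $X_O$ has at most $n$ nonzero eigenvalues. If $t=\varphi(x)$, then $\varphi((1-u)x)=(1-u)t/(1-ut)$, which is convex in $t$. Jensen's inequality gives $u\ge(1-u)o/(1-uo)$. Rearranging,
$$u\ge(1-u+u^2)\,o\ge\tfrac34\,o.$$

Let $\Gamma_D$ be the Gram determinant of the vectors indexed by $D$. By the Cauchy–Binet formula,
$$\det(I+zX_p)=\sum_Dz^{|D|}\,\Gamma_D\prod_{j\in D}p_j.\tag{7}$$
Sample $D$ from the determinantal distribution proportional to $\Gamma_D\prod_{j\in D}p_j$. Independently sample $R=R(p)$, and let $S=D\cup R$. Factoring (7) over the eigenvalues of $X_p$ shows that $|D|$ is distributed as a sum of independent Bernoulli variables, with mean $\operatorname{tr}\varphi(X_p)=H(m)$.

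Given $S$, the set $D\subseteq S$ has probability proportional to $\Gamma_D$. Applying (7) to $\mathbf 1_S$ shows that the conditional mean of $|D|$ is $f(S)$. Hence $\mathbb Ef(S)=H(m)\ge\frac34f(O)$.

The variable $|D|+|R|$ has mean and variance at most $n$, so $\mathbb E(|S|-n)_+\le\sqrt n$. If $|S|>n$, let $S'$ consist of the $n$ members with the largest shares; otherwise let $S'=S$. By Lemma 1,
$$f(S)\le f(S')\Big(1+\frac{(|S|-n)_+}n\Big)\le f(S')+f(O)\,\frac{(|S|-n)_+}n .$$
Thus $\mathbb Ef(S')\ge(3/4-n^{-1/2})f(O)$. This suffices when $n\ge4\epsilon^{-2}$, and for smaller $n$ we enumerate all solutions. ◀
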